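\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Approximability of $t$-Closeness Anonymization\\ at Almost Every Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Yuan proved that achieving $t$-closeness with the fewest suppressed cells is NP-hard, and asked for polynomial-time algorithms with an approximation guarantee. We study this question for tables with $n$ rows, $m$ quasi-identifiers and any number of sensitive values.

We give a deterministic algorithm whose output always has $t$-closeness. For the equal distance and for numerical sensitive attributes, its cost is within $O(m/\delta^2)$ of the optimum at all thresholds $t$ outside a table-dependent set of measure $\delta$. For hierarchical and other tree distances we obtain $O(m\log n/\delta)$. Some exceptional thresholds are unavoidable unless $\mathrm P=\mathrm{NP}$.

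For the equal distance, the factor $m$ is optimal up to a power of $\log m$ under the Exponential Time Hypothesis, and weakening the privacy requirement does not help. No polynomial-time algorithm can tell tables that reach $0$-closeness with $(\log m)^{O(1)}$ stars per row on average from tables in which even $(1-1/m)$-closeness suppresses almost every quasi-identifier cell. The reduction builds its table from the local views of a zero-knowledge proof.
\end{abstract}

\section{Introduction}
A table of personal records typically has several \emph{quasi-identifiers}, such as age and zip code, which an outsider may know, and a \emph{sensitive attribute}, such as a diagnosis, which should stay hidden. To publish it by \emph{suppression}, one divides the rows into groups. Wherever the rows of a group disagree on a quasi-identifier, that entry is replaced by `$\star$' throughout the group.

An anonymization principle says which groups are acceptable. Under $k$-anonymity \cite{samarati,sweeney} a group needs at least $k$ rows. Under $l$-diversity \cite{ldiv} no sensitive value may fill more than a $1/l$ fraction of it. Under \emph{$t$-closeness} \cite{llv} its distribution of sensitive values must lie within Earth-Mover Distance $t$ of the distribution in the whole table.

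\begin{table}[h]
\centering
\begin{tabular}{|c||c|c||c|}
\hline
Zipcode & Rows with Flu & Rows with Cancer & Distance to the whole table\\
\hline
1001 & 3 & 1 & $1/4$\\
1002 & 1 & 3 & $1/4$\\
1003 & 1 & 1 & $0$\\
\hline
\end{tabular}
\caption{A table with ten rows and one quasi-identifier, in summary form.}\label{tab:ex}
\end{table}

Table~\ref{tab:ex} can be published unchanged if $t\ge1/4$. For $t=1/5$ two stars suffice: hide the zip code of one Flu row from 1001 and of one Cancer row from 1002. These two rows form a balanced group, and each of the two groups they leave moves to distance $1/6$. The example shows the difficulty in general. The rows that are taken out and the rows that stay behind must all end up in acceptable groups.

\subsection{Approximation in the Suppression Model}
Following Meyerson and Williams \cite{mw}, we count the stars. Write $\OPT(t)$ for the smallest number with which a given table achieves $t$-closeness. Liang and Yuan \cite{ly} showed that computing it is NP-hard for each fixed $t<1$. They gave an exponential algorithm, a fixed-parameter algorithm for small alphabets and few columns, and an $m$-approximation for $k$-anonymity. Their main open problem was to approximate $\OPT(t)$ in polynomial time, and they suggested that the best ratio might depend on $n$, for instance as $O(\log n)$. We know of no published algorithm with such a guarantee, and of no published inapproximability result for $t$-closeness with $t>0$.

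Two different obstacles are involved. The first is that a table can be tuned to one threshold, so that most of its groups are exactly on the boundary and cannot give up a row. We show that a given table can do this only at a small set of thresholds. We therefore seek algorithms that \emph{always} respect the requested threshold and are provably cheap at \emph{almost every} threshold. If the publisher draws $t$ uniformly from a range of acceptable values, the cost guarantee then holds with high probability, whatever the table. The second obstacle is the choice of the columns to suppress. We show that it persists at all thresholds below $1-1/m$ at once.

\subsection{Our Contributions}
Our two main results determine the approximability of $t$-closeness in the equal-distance space, at almost every threshold and as a function of $m$, up to a polylogarithmic factor.
\begin{itemize}
\item \textbf{Lower bound} (Theorem~\ref{thm:hard}). Assume the Exponential Time Hypothesis (ETH), and let $m$ grow. In the equal-distance space, no polynomial-time algorithm distinguishes
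\[
\OPT(0)\le n(\log m)^{O(1)}\qquad\text{from}\qquad \OPT(1-1/m)\ge(1-o(1))\,nm .
\]
Thus a table may admit perfect closeness at almost no cost, while an efficient algorithm cannot be relied on to keep one percent of its quasi-identifier cells at $t=0.999$. One reduction rules out the ratio $m/(\log m)^{O(1)}$ for every fixed $t<1$. It does the same for $l$-diversity, even if the output need only be $(l/m)$-diverse.

\item \textbf{Upper bound} (Theorem~\ref{thm:const}). In the equal-distance space and for numerical attributes, there is an $O(m/\delta^2)$-approximation at all thresholds outside a table-dependent set of measure $\delta$. The ratio depends neither on $n$ nor on the number of sensitive values.
\end{itemize}

Two further results complete these. For every tree distance, including the hierarchical distance of \cite{llv}, one algorithm has cost at most $(4m/\eps)\OPT(t-\eps)$ for all $t$ and all $\eps\in(0,t]$. Its ratio is $O(m\log n/\delta)$ outside a set of thresholds of measure $\delta$ (Theorem~\ref{thm:tree}). Finally, exceptions are needed: if $t$ is part of the input, the ratio $n^{1/2-\eps}$ is NP-hard to achieve in the equal-distance space, already for $m=1$ (Theorem~\ref{thm:exc}).

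\subsection{Related Work}
For $k$-anonymity the known ratios include $O(k)$ \cite{agg}, $O(\log k)$ in time $n^{O(k)}$ \cite{ps}, and $m$ \cite{ly}. Xiao, Yi and Tao \cite{xyt} gave an $(l\cdot m)$-approximation for $l$-diversity by minimizing the number of altered rows. Our algorithms start from their observation, restated as Lemma~\ref{lem:repair}. Dondi, Mauri and Zoppis \cite{dmz} proved an $\Omega(\log l)$ lower bound for $l$-diversity, and gave an $m$-approximation when the number of sensitive values is constant. The algorithms for $t$-closeness in \cite{llv,sabre,soria} come without approximation ratios.

Finding a single cheap group that contains many sensitive values is a form of Red-Blue Set Cover \cite{carr}. See \cite{ds,cmv} for its approximability and \cite{glrz} for the parameterized version. Hardness of that problem is not enough for us, because our satisfiable instances must place nearly \emph{all} rows in cheap groups.

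We get this property from zero knowledge. The idea of using it to obtain a good covering in the satisfiable case is due to Feige and Kilian \cite{fk}, who applied it to the chromatic number. Zero-knowledge probabilistically checkable proofs go back to \cite{kpt}; see \cite{gos} for a recent construction. We need different parameters and give a direct construction. It combines bivariate secret sharing \cite{bgw}, the opening of a few parties' views \cite{ikos}, and consistency tests along axis-parallel lines \cite{as}. The soundness proof adapts two ideas from the work of Aaronson, Impagliazzo and Moshkovitz on free games \cite{aim}: random sets of questions meet by the birthday paradox, and a small sample of answers determines a strategy.

\subsection{Paper Organization}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:tree} treats tree distances, and Section~\ref{sec:const} removes the dependence on $n$ for equal and numerical distances. Section~\ref{sec:con} lists open problems.

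\section{Preliminaries}\label{sec:pre}
A table $\calT$ is a multiset of $n$ rows, each with $m$ quasi-identifiers (QIs) and one sensitive attribute (SA). The \emph{cost} of a sub-table $X$ is $|X|$ times the number of QI columns that are not constant on $X$. The cost of a partition is the sum of the costs of its groups. Logarithms are binary.

\subsection{$t$-Closeness Principle}
The SA values form a metric space of diameter at most 1. We consider three kinds.
\begin{itemize}
\item In the \emph{equal-distance space}, distinct values are at distance 1.
\item In a \emph{line space}, the values are numbers in $[0,1]$ with the usual distance. This includes the ordered distance of \cite{llv}.
\item In a \emph{tree space}, the values are nodes of a given edge-weighted tree. This includes the previous two kinds and the hierarchical distance of \cite{llv}.
\end{itemize}

Let $\prob(X)$ be the distribution of SA values in $X$, and put $p=\prob(\calT)$. Let $D(X)$ be the Earth-Mover Distance between $\prob(X)$ and $p$, that is, the least cost of transporting one to the other. In the equal-distance space,
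\begin{equation}\label{eq:tv}
D(X)=1-\sum_c\min\{\prob(X)[c],\,p_c\}.
\end{equation}
Put $W(X)=|X|\,D(X)$ and $W(\emptyset)=0$. We call $X$ \emph{$t$-close} if $W(X)\le t|X|$; in particular the empty set is $t$-close. A \emph{$t$-closeness partition} is a partition of $\calT$ into $t$-close groups.

\begin{problem}[\textsc{$t$-Closeness}]
Given $\calT$, an SA space and $t\in[0,1]$, find a $t$-closeness partition of minimum cost. This cost is denoted by $\OPT(t)$.
\end{problem}

By Kantorovich duality, $W(X)=\max_g\sum_{r\in X}(g(r)-\bar g)$. Here $g$ ranges over the 1-Lipschitz functions of the SA value, and $\bar g$ is the mean of $g$ over $\calT$. Each summand lies in $[-1,1]$. Hence, for disjoint $X$ and $Y$,
\begin{equation}\label{eq:W}
W(X\cup Y)\le W(X)+W(Y),\qquad W(X)\le W(X\cup Y)+|Y|,\qquad W(Y)\le|Y| .
\end{equation}
In particular, a disjoint union of $t$-close sets is $t$-close.

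\subsection{Repairs}
A \emph{class} is a maximal set of rows with identical QIs. A set $S\subseteq\calT$ is a \emph{$t$-repair} if $S$ is $t$-close and $A\setminus S$ is $t$-close for every class $A$. The whole table is always a $t$-repair. Let $R(t)$ be the least size of a $t$-repair. This is a nonincreasing function of $t$.

\begin{lemma}\label{lem:repair}
$R(t)\le\OPT(t)$, and a $t$-repair $S$ yields a $t$-closeness partition of cost at most $m|S|$.
\end{lemma}
\begin{proof}
In an optimal partition, each group of cost zero lies inside one class. The union of the other groups is therefore a $t$-repair, and each of its rows contains a star. Conversely, given $S$, use the nonempty sets among $S$ and the sets $A\setminus S$ as groups.
\end{proof}

\section{Inapproximability Results}\label{sec:hard}
ETH asserts that 3-SAT cannot be decided in time exponential in $o(\cdot)$ of the number of variables. We use the following consequence of the sparsification lemma \cite{ipz} and the usual splitting of variables. Under ETH, satisfiability cannot be decided in time $2^{o(N)}$ for formulas with $N$ occurrences of literals, in which each clause has at most three distinct variables and each variable occurs at most three times.

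\begin{theorem}\label{thm:hard}
There is a constant $c$ with the following property. Assuming ETH, no algorithm with running time $n^{O((\log n)^{1/10})}$ distinguishes the two cases below for all sufficiently large $m$. This holds for binary QIs and the equal-distance space on $s$ equally frequent values.
\begin{enumerate}
\item[(Y)] $\OPT(0)\le n(\log m)^c$.
\item[(N)] In every sub-table containing at least $s/m$ distinct SA values, at least $(1-1/\log m)\,m$ QI columns are not constant. In particular, $\OPT(1-1/m)\ge(1-1/\log m)\,nm$.
\end{enumerate}
\end{theorem}

The last sentence of (N) follows from \eqref{eq:tv}, since a nonempty $(1-1/m)$-close set contains at least $s/m$ values.

In outline, we encode a satisfying assignment as a certificate that can be inspected along lines. An SA value is a choice of a few lines, and a row is a consistent set of answers on those lines. A certificate supplies one row for every SA value, and these rows form a cheap group. A random certificate looks uniformly random on any few lines, so such groups can cover almost the entire table. We now fix a formula $\varphi$ as above, with $N$ large.

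\subsection{Certificates and Views}
Let $d=9\lceil\sqrt N\rceil$. Let $\F$ be a prime field with $15d\le|\F|\le30d$, and let $H\subset\F$ have size $d$. Put $\Omega=\F\setminus H$ and $\omega=|\Omega|$, so that $14d\le\omega\le29d$.

We first lay out $\varphi$ on the grid $H\times H$. Greedily give each variable a label in $H$, so that variables sharing a clause get different labels and no label is used more than $\lceil\sqrt N\rceil$ times. At most $6+\lceil\sqrt N\rceil<d$ labels are ever forbidden. Say that two clauses clash if they contain variables with the same label. Each clause clashes with fewer than $d$ others, so we can greedily label the clauses by $H$ with clashing clauses labeled differently. Place each occurrence of a variable at the point (clause label, variable label). Distinct occurrences get distinct points.

For $a\in H$, at most $d$ clauses have label $a$. Each gives a polynomial of degree at most 3 in $z\in\F^H$. It is the product of $1-z_{b'}$ over the points $(a,b')$ of the positive literals of the clause and of $z_{b'}$ over those of its negative literals. Call these polynomials $f_{a,b}$ for $b\in H$, padding with zeros.

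For $b\in H$, at most $d$ equations $z_{a'}-z_{a''}=0$ say that the occurrences of each variable with label $b$ carry one value. Call their left sides $g_{a,b}$ for $a\in H$, again padding with zeros. Then $\varphi$ is satisfiable if and only if some $\xi:H\times H\to\F$ satisfies
\begin{equation}\label{eq:sys}
f_{a,b}(\xi(a,\cdot))=0\quad\text{and}\quad g_{a,b}(\xi(\cdot,b))=0\qquad\text{for all }a,b\in H .
\end{equation}
Indeed, given $\xi$, make a variable true exactly when its points carry the value 1.

Let $\lambda_a$, for $a\in H$, be the Lagrange basis of degree less than $d$ on $H$. For $x,y\in\F$ define
\[
f_{x,b}=\sum_{a\in H}\lambda_a(x)f_{a,b},\qquad g_{a,y}=\sum_{b\in H}\lambda_b(y)g_{a,b}.
\]
Put $h=\lceil d^{3/4}\rceil$. A \emph{certificate} is a triple $(Z,U,V)$ of polynomials in $(x,y)$. Their degrees in $(x,y)$ must be less than $(d+h,d+h)$, $(7d,d+h)$ and $(d+h,7d)$, respectively, and for all $a,b\in H$ they must satisfy the identities
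\begin{align}
U(x,b)&=f_{x,b}\bigl(Z(x,\cdot)|_H\bigr), & V(x,b)&=0,\label{eq:vert}\\
V(a,y)&=g_{a,y}\bigl(Z(\cdot,y)|_H\bigr), & U(a,y)&=0.\label{eq:hor}
\end{align}
Both sides of each identity have degree less than $7d$, because $(d-1)+3(d+h-1)<7d$. If a certificate exists, then $\xi=Z|_{H\times H}$ satisfies \eqref{eq:sys}, so $\varphi$ is satisfiable.

We use the $2\omega$ \emph{lines} $\{x\}\times\F$ and $\F\times\{y\}$ with $x,y\in\Omega$. A \emph{message} for the vertical line at $x$ is a triple of polynomials in $y$ that obeys the above bounds on the $y$-degrees and satisfies \eqref{eq:vert} at this $x$. Messages for horizontal lines are defined symmetrically, using \eqref{eq:hor}. A vertical and a horizontal message \emph{agree} if their triples are equal at the crossing point.

A \emph{query} is a pair $(I,J)$ of $h$-element subsets of $\Omega$. A \emph{view} of this query consists of a message for each vertical line in $I$ and each horizontal line in $J$, such that all crossing pairs agree. Restricting a certificate to these lines gives a view.

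\begin{lemma}[Zero knowledge]\label{lem:zk}
Every query has exactly $Q=|\F|^{14dh+h^2}$ views, and they can be listed in time $Q^{O(1)}$. If $\varphi$ is satisfiable, there is a distribution on certificates whose restriction to each query is uniform over the views of that query.
\end{lemma}
\begin{proof}
Fix $(I,J)$. The $Z$-component of a vertical message is determined by its values on $H\cup J$, and these values are arbitrary. The same holds horizontally with $H\cup I$. So the $Z$-components of a view correspond bijectively to the functions on
\[
G=\bigl((H\cup I)\times(H\cup J)\bigr)\setminus(H\times H),\qquad |G|=2dh+h^2 .
\]
Fix these components. The $U$-components on the $h$ horizontal lines may be any polynomials of degree less than $7d$ that vanish on $H$, which gives $|\F|^{6dh}$ choices. Each vertical $U$-component is then uniquely determined: its values on $H$ are given by \eqref{eq:vert}, and its values on $J$ by agreement. The $V$-components are symmetric. This proves the first assertion.

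Now let $\xi$ satisfy \eqref{eq:sys}. Choose $Z$ uniformly among the polynomials of the allowed degrees that extend $\xi$. Then choose $U$ and $V$ independently and uniformly among those that complete it to a certificate. This distribution does not depend on $(I,J)$.

By interpolation on $(H\cup I)\times(H\cup J)$, the values of $Z$ on $G$ are uniform. Given $Z$, a polynomial $U$ of the allowed degrees corresponds to an arbitrary family of polynomials $U(\cdot,y)$ of degree less than $7d$, one for each $y\in H\cup J$. The identities $U(a,y)=0$ hold exactly when all members of this family vanish on $H$. The members with $y\in H$ are prescribed by \eqref{eq:vert}, and they do vanish on $H$ by \eqref{eq:sys}. Hence admissible $U$ exist, and the members with $y\in J$ are independent and uniform among the polynomials vanishing on $H$. The argument for $V$ is symmetric. By the first paragraph, the view is uniform.
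\end{proof}

\subsection{Soundness Against Long Lists}
A \emph{strategy} assigns at most one message to each line. A pair $(x,y)\in\Omega^2$ is a \emph{conflict} unless both of its lines have messages and these agree. The conflicts form a bipartite graph on the lines.

\begin{lemma}\label{lem:match}
If $\varphi$ is unsatisfiable, the conflict graph of every strategy has a matching with at least $\omega/2$ edges.
\end{lemma}
\begin{proof}
Suppose a maximal matching has fewer edges. Then at least $\omega/2\ge7d$ vertical lines and at least $7d$ horizontal lines are unmatched. There is no conflict among them, so they all have messages and all crossing pairs agree.

Consider one of the three components, with degree bounds $(\alpha,\beta)$, where $\alpha,\beta\le7d$. Interpolate a bivariate polynomial with these bounds through $\alpha$ of the unmatched vertical messages. It matches each unmatched horizontal message at $\alpha$ points, hence identically. It therefore matches each unmatched vertical message at $\beta$ or more points, hence identically.

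The resulting triple satisfies \eqref{eq:vert} for at least $7d$ values of $x$, and \eqref{eq:hor} for at least $7d$ values of $y$. By the degree bounds it is a certificate, which is a contradiction.
\end{proof}

Put $m=2^{\lfloor d^{1/5}\rfloor}$ and $\kappa=2\log m$.

\begin{lemma}\label{lem:sound}
Let $\varphi$ be unsatisfiable, and give each line a list of at most $2^\kappa$ messages. Then fewer than a $1/m$ fraction of the queries have a view made of listed messages.
\end{lemma}
\begin{proof}
Let $h_0=3\kappa$ and $h_1=h-h_0\ge h/2$. Draw a uniform query in two stages. First draw sets $I_0,J_0\subset\Omega$ of size $h_0$. Then draw sets $I_1\subset\Omega\setminus I_0$ and $J_1\subset\Omega\setminus J_0$ of size $h_1$.

Two distinct messages for one line coincide at fewer than $7d\le\omega/2$ points. So, except with probability $2\omega\cdot2^{2\kappa}\cdot2^{-h_0}=2\omega2^{-\kappa}$, the following holds: any two listed messages for one vertical line differ somewhere on $J_0$, and any two for one horizontal line differ somewhere on $I_0$. Fix $I_0,J_0$ with this property.

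There are at most $2^{2\kappa h_0}=2^{6\kappa^2}$ ways to pick listed messages for the lines of $I_0$ and $J_0$. Each way defines a strategy: a line receives the listed message that agrees with all picked messages crossing it, if there is one. Such a message is unique by the choice of $I_0,J_0$. Any listed view of $(I_0\cup I_1,J_0\cup J_1)$ is a restriction of one of these strategies. That strategy then has no conflict in $I_1\times J_1$.

Fix one strategy. By Lemma~\ref{lem:match}, it has a matching of at least $\omega/2-2h_0\ge\omega/4$ conflicts that avoids $I_0$ and $J_0$. By Hoeffding's inequality for sampling without replacement \cite{hoef}, $I_1$ meets at least $h_1/8$ of its edges, except with probability $\exp(-h_1/32)$. In that case $J_1$ misses the other ends of all these edges with probability at most
\[
\Bigl(1-\frac{h_1}{8\omega}\Bigr)^{h_1}\le\exp\Bigl(-\frac{h_1^2}{8\omega}\Bigr).
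\]
Both probabilities are at most $\exp(-c_0\sqrt d)$ for an absolute constant $c_0>0$. The fraction in the lemma is thus at most
\[
2\omega2^{-\kappa}+2^{6\kappa^2+1}\exp(-c_0\sqrt d).
\]
Since $\kappa=\Theta(d^{1/5})$, this is less than $2^{-\kappa/2}=1/m$ for large $N$.
\end{proof}

\subsection{The Table}
To turn long lists into suppressed columns, we use the extractors of Guruswami, Umans and Vadhan.

\begin{fact}[{\cite[Theorem 1.5]{guv}}]
For integers $\kappa\le\ell$ and $\eps>0$ there is a polynomial-time computable map $E:\{0,1\}^\ell\times\{0,1\}^r\to\{0,1\}^{\lceil\kappa/2\rceil}$, with $r=O(\log(\ell/\eps))$, that has the following property. If the first argument is uniform on a set of at least $2^\kappa$ strings and the second is independent and uniform, then the output is within statistical distance $\eps$ of uniform.
\end{fact}

Encode messages as strings of length $\ell=O(d\log d)$, take $\eps=1/N$, and identify the outputs with $[m]=\{1,\dots,m\}$. For a message $\mu$, let $\Gamma(\mu)\subseteq[m]$ be the image of $E(\mu,\cdot)$. Then $|\Gamma(\mu)|\le N^{O(1)}$. Moreover, the sets $\Gamma(\mu)$ of any $2^\kappa$ distinct messages for one line cover at least $(1-1/N)m$ elements.

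\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The SA values are the $s=\binom{\omega}{h}^2$ queries. For every query and every view of it, the table has $m^3$ identical rows. Their SA value is the query. Their $j$-th QI is 1 if $j\in\Gamma(\mu)$ for some message $\mu$ in the view, and 0 otherwise. By Lemma~\ref{lem:zk} all SA values are equally frequent, and
\[
n=sQm^3=2^{O(N^{7/8}\log N)} .
\]
The table can be written down in time $n^{O(1)}$. Also $\log m=\Theta(N^{1/10})$, so $N^{O(1)}=(\log m)^{O(1)}$.

Suppose $\varphi$ is satisfiable. Draw $(m^3-m^2)Q$ independent certificates as in Lemma~\ref{lem:zk}. The number of them that restrict to a given view of a given query is binomial with mean $m^3-m^2$. By the Chernoff bound with relative deviation $1/m$, it exceeds $m^3$ with probability at most $\exp(-(m-1)/3)<1/(sQ)$. So in some outcome no view is used more than $m^3$ times.

In this outcome each certificate can be given its own group, which has one row for each query. The group is $0$-close. All its ones lie in the sets $\Gamma(\mu)$ of the $2\omega$ messages of the certificate, so it has $N^{O(1)}$ stars per row. Exactly $m^2Q$ rows of each SA value are left over. They form one more $0$-close group, with $n/m$ rows and cost at most $n$. Hence (Y) holds.

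Suppose $\varphi$ is unsatisfiable, and let $X$ contain at least $s/m$ SA values. For each line, list the messages that occur on it in the views of the rows of $X$. By Lemma~\ref{lem:sound} some list has more than $2^\kappa$ entries. So at least $(1-1/N)m$ columns contain a 1 within $X$. A single row has only $N^{O(1)}$ ones, so at most that many of these columns are constant on $X$. As $(1-1/N)m-N^{O(1)}\ge(1-1/\log m)m$, case (N) holds.

An algorithm as in the theorem would therefore decide $\varphi$ in time $2^{O((\log n)^{11/10})}=2^{o(N)}$.
\end{proof}

\begin{corollary}\label{cor:hard}
Assume ETH, and let $\alpha=m/(\log m)^{c+1}$. No polynomial-time algorithm does any of the following on all tables with the equal-distance space and sufficiently large $m$.
\begin{enumerate}
\item It returns a $(1-1/m)$-closeness partition of cost at most $\alpha\cdot\OPT(0)$. In particular, there is no $\alpha$-approximation for any fixed $t<1$.
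\item It always returns a $t$-closeness partition, and has ratio $\alpha$ for all $t$ outside a union of $n^{O(1)}$ intervals of total length at most $1/2$.
\item Given $l$ such that the table is $l$-diverse, it returns an $(l/m)$-diverse partition of cost at most $\alpha$ times that of the best $l$-diverse partition.
\end{enumerate}
\end{corollary}
\begin{proof}
Each such algorithm would produce a partition of cost at most $nm/\log m$ in case (Y), and could not do so in case (N). For the first item, note that $\OPT(t)\le\OPT(0)$. For the second, run the algorithm on a fine enough grid of $n^{O(1)}$ thresholds in $[0,3/4]$; one of them avoids the intervals. For the third, take $l=s$. A $0$-close group is $s$-diverse, and an $(s/m)$-diverse group contains at least $s/m$ values.
\end{proof}

An assumption stronger than $\mathrm P\ne\mathrm{NP}$ is to be expected here. In case (Y) some group contains all SA values and has at most $(\log m)^c$ starred columns. Guessing these columns and one row separates (Y) from (N) in quasi-polynomial time.

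\subsection{Exceptional Thresholds}
The next theorem explains why the ratios in Sections~\ref{sec:tree} and~\ref{sec:const} exclude some thresholds. The threshold in its proof depends on the table and is close to 1.

\begin{theorem}\label{thm:exc}
Let $\eps>0$. If $t$ is part of the input, it is NP-hard to approximate \textsc{$t$-Closeness} within $n^{1/2-\eps}$, even for $m=1$ and the equal-distance space.
\end{theorem}
\begin{proof}
Take an instance of the strongly NP-hard problem \textsc{3-Partition} \cite{gj}. It consists of positive integers $a_1,\dots,a_{3r}$ with sum $rB$, where $r\ge2$, and asks whether they split into $r$ parts of sum $B$. Let $L\ge4r^2$ be an integer and put $\theta=L(rB+1)$.

We use \emph{main} SA values $v_1,\dots,v_{3r},z,y$, with weights $La_1,\dots,La_{3r},LB,L$. As usual $a_i\le B$. We also use \emph{padding} values of weight 1, each of which appears in one row only. The classes are the following.
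\begin{itemize}
\item One class consists of a single row with value $y$.
\item Each of $r$ \emph{bin} classes has one row for each of $v_1,\dots,v_{3r},z$, and $L$ padding rows.
\item For each main value, of weight $w$ say, we add \emph{filler} classes until the value occurs exactly $w$ times. Each has one row with this value and $\theta-w$ padding rows.
\end{itemize}
Thus every value occurs as often as its weight. There are at least $\theta$ fillers, each of size more than $LB$. Hence $\theta LB\le n=O((LrB)^2)$, and $p_c\le1/\theta$ for all $c$.

Put $t=1-\theta/n$. By \eqref{eq:tv}, a nonempty set of at most $\theta$ rows is $t$-close exactly when its distinct values have total weight at least $\theta$. Every class has at most $\theta$ rows. Fillers have weight $\theta$, and bins have weight $\theta+LB$.

If the numbers can be split, take the single row, and take the $j$-th part from the $j$-th bin. This is a $t$-repair, so $\OPT(t)\le3r+1$.

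Conversely, let $S$ be a $t$-repair with $|S|<L$. It contains the single row. It cannot contain a whole bin or filler. So it avoids the fillers and takes weight at most $LB$ from each bin. Its padding has weight less than $L$, and main weights are multiples of $L$, so its main values have weight at least $\theta$. The bins must therefore supply disjoint sets of main values, each of weight exactly $LB$. At most one bin supplies $z$. The others give $r-1$ disjoint parts of sum $B$, and the remaining numbers form the last part.

So $\OPT(t)\ge L$ if no split exists. Taking $L$ to be a large power of $rB$ proves the theorem.
\end{proof}

\section{Approximation Algorithm for Tree Spaces}\label{sec:tree}
\begin{theorem}\label{thm:tree}
For tree spaces there is a deterministic polynomial-time algorithm that always returns a $t$-closeness partition and has the following guarantees.
\begin{enumerate}
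\item For every $t$ and every $\eps\in(0,t]$, the cost is at most $(4m/\eps)\OPT(t-\eps)$.
\item For every table and every $\delta>0$, the cost is at most $8m(1+\log n)\OPT(t)/\delta$ for all $t$ outside a union of at most $1+\log n$ intervals of total length at most $\delta$.
\end{enumerate}
\end{theorem}

The tree structure is used only in the following subroutine.

\begin{lemma}\label{lem:dp}
In a tree space, let $F\subseteq F'\subseteq\calT$ and $|F|\le M\le|F'|$. In polynomial time one can minimize $W(X)$ over the sets $X$ with $F\subseteq X\subseteq F'$ and $|X|=M$.
\end{lemma}
\begin{proof}
Root the tree. Let $x_e$ be the number of rows of $X$ whose value lies below the edge $e$, and let $p_e$ be the mass of $p$ below $e$. The net flow across each edge is forced, so $W(X)=\sum_e\mathrm{len}(e)\,|x_e-Mp_e|$. For each node and each number of rows chosen in its subtree, record the least contribution of the edges of that subtree. These tables are computed bottom-up, adding one child at a time.
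\end{proof}

The key observation is that a small repair bounds the total violation of all classes together. Let $S^*$ be a $\tau$-repair. By \eqref{eq:W}, every union $Y$ of classes satisfies
\begin{equation}\label{eq:key}
W(Y)\le W(Y\cap S^*)+\sum_{\text{classes }A\subseteq Y}W(A\setminus S^*)\le|Y\cap S^*|+\tau|Y| .
\end{equation}
So every large enough union of classes is nearly $\tau$-close, however it is chosen.

\begin{lemma}\label{lem:slack}
In a tree space one can find in polynomial time a $t$-repair of size at most $4R(t-\eps)/\eps$, simultaneously for all $\eps\in(0,t]$.
\end{lemma}
\begin{proof}
Let $B$ be the union of the classes that are not $t$-close. If $B=\emptyset$, return $\emptyset$. Otherwise sort the classes by increasing size, and let $F_i$ be the union of the first $i$ of them, for $i\ge0$. The candidates are
\begin{itemize}
\item the sets $B\cup F_i$, and
\item for all $i$ and $M$, a superset of $F_i$ of size $M$ that minimizes $W$, found by Lemma~\ref{lem:dp}.
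\end{itemize}
Return the smallest candidate that is a $t$-repair. The whole table is a candidate, so there is one.

Fix $\eps$. Put $\tau=t-\eps$, let $S^*$ be a smallest $\tau$-repair, and let $K=|S^*|\ge1$. By \eqref{eq:key}, each class $A\subseteq B$ has $|A|<|A\cap S^*|/\eps$. Hence $|B|<K/\eps$. Call a class \emph{small} if it has fewer than $3K/\eps$ rows. The union $F$ of the small classes contains $B$ and is one of the sets $F_i$.

\textbf{Case 1:} $|F|\ge K/\eps$. Take the least $i$ with $|B\cup F_i|\ge K/\eps$. The last class added is small, so $|B\cup F_i|<4K/\eps$. This set is $t$-close by \eqref{eq:key}, and so is every class outside it. It is therefore a $t$-repair.

\textbf{Case 2:} $|F|<K/\eps$. The set $F\cup S^*$ is $\tau$-close, being the disjoint union of $S^*$ and the sets $A\setminus S^*$ for small $A$. So the candidate $X\supseteq F$ of size $|F\cup S^*|\le2K/\eps$ is $t$-close. It takes at most $K$ rows from the other classes. For such a class $A$ we have $\eps|A|\ge3K$, so \eqref{eq:W} and \eqref{eq:key} give
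\[
W(A\setminus X)\le W(A)+K\le\tau|A|+2K\le t|A|-K\le t|A\setminus X| .
\]
Hence $X$ is a $t$-repair.
\end{proof}

Since $R$ is monotone and takes values in $\{0,\dots,n\}$, it cannot double very often.

\begin{lemma}\label{lem:stable}
Let $\eps_j>0$ for $0\le j\le\log n$. There is a union of at most $1+\log n$ intervals, of total length at most $\sum_j\eps_j$, outside which the following holds. If $R(t)\ge1$ and $j=\lfloor\log R(t)\rfloor$, then $t\ge\eps_j$ and $R(t-\eps_j)\le2^{j+1}\le2R(t)$.
\end{lemma}
\begin{proof}
The set $\Lambda_j=\{t:2^j\le R(t)<2^{j+1}\}$ is an interval. Exclude its points $t\le\inf\Lambda_j+\eps_j$. For each remaining $t\in\Lambda_j$ we have $t-\eps_j\in\Lambda_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The first guarantee follows from Lemmas~\ref{lem:repair} and~\ref{lem:slack}. For the second, also apply Lemma~\ref{lem:stable} with $\eps_j=\delta/(1+\log n)$ for all $j$. If $R(t)=0$, the algorithm returns a partition of cost zero.
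\end{proof}

\section{An $O(m)$-Approximation for Equal and Numerical Distances}\label{sec:const}
\begin{theorem}\label{thm:const}
For the equal-distance space and for line spaces there is a deterministic polynomial-time algorithm that, given $\calT$, $t$ and $\delta\in(0,1)$, always returns a $t$-closeness partition. For every table and every $\delta$, its cost is $O(m/\delta^2)\cdot\OPT(t)$ for all $t$ outside a union of $O(n)$ intervals of total length at most $\delta$.
\end{theorem}

Lemma~\ref{lem:slack} pays the factor $1/\eps$ because it dilutes the offending rows. Here we make room for them instead. A $t$-close group has to match only about a $1-t$ fraction of the target distribution, and the rest of its rows may be arbitrary. The slack $\eps$ is then needed only to let classes give away rows, and it can be tiny when $R(t)$ is far from both 1 and $n$.

\begin{lemma}\label{lem:const}
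Let the SA space be the equal-distance space or a line space. Let $0<\gamma\le1/2$ and $0<\eps\le\gamma^2$, and put $u=\gamma/100$ and $\eta=\gamma^2/100$. Suppose that
\begin{enumerate}
\item[(a)] $t\ge\gamma$, $R(t)\ge1$ and $R(t-\eps)\le K$;
\item[(b)] $10^4/\eps^2\le K\le\eps^2n/10^4$;
\item[(c)] the classes $A$ with $t-\eta<D(A)\le t$ contain at most $un$ rows in total.
\end{enumerate}
Then, given $\gamma$, $\eps$ and $K$, one can find a $t$-repair of size $O(K/\gamma^2)$ in polynomial time.
\end{lemma}
\begin{proof}
From each class that is not $t$-close, remove as few rows as possible so that the rest is $t$-close. Lemma~\ref{lem:dp} finds these rows. Let $S_0$ be the set of removed rows. Every $t$-repair must remove at least as many rows from each class, so $1\le|S_0|\le R(t)\le K$.

Call a class \emph{weak} if $D(A)>t-\eps/2$. By \eqref{eq:key} with $\tau=t-\eps$, the weak classes contain at most $2K/\eps$ rows in total. Put $b=4/\eps$, and note that $b^2\le K$. A class that is not weak is called \emph{tiny} if $|A|<b$, and a \emph{donor} otherwise.

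A donor remains $t$-close after losing any $x\le\eps|A|/4$ of its rows. Indeed, by \eqref{eq:W} the value of $W$ on the remainder is at most $(t-\eps/2)|A|+x\le t(|A|-x)$. So if we add to $S_0$ some whole tiny classes, and at most $\eps|A|/4$ rows of each donor $A$, the result is a $t$-repair provided it is $t$-close.

\textbf{Case 1:} the tiny classes contain at least $2un$ rows. By (c), those with $D(A)\le t-\eta$ contain at least $un$ rows, and $un\ge K/\eta$ by (b). Let $Y$ be a union of such classes with $K/\eta\le|Y|<K/\eta+b$. Then
\[
W(S_0\cup Y)\le K+(t-\eta)|Y|\le t|Y| .
\]
So $S_0\cup Y$ is a $t$-repair of size $O(K/\gamma^2)$.

\textbf{Case 2:} the tiny classes contain fewer than $2un$ rows. We proceed in three steps.

\emph{Choosing what to match.} Divide the SA values into \emph{cells}. In the equal-distance space each value is a cell, and we put $\rho=0$. In a line space the cells are at most $3/\gamma$ intervals of length at most $\rho=\gamma/2$. Let $n_c$ be the number of rows in cell $c$, and put $p_c=n_c/n$. Moving mass within cells first shows that
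\begin{equation}\label{eq:cells}
D(X)\le\rho+1-\sum_c\min\{\prob(X)[c],p_c\},
\end{equation}
where $\prob(X)[c]$ now denotes the fraction of $X$ in cell $c$. Put $t'=t-\rho\ge\gamma/2$.

Let $\calC$ be a smallest family of cells with total mass at least $1-t'+\eps/2$. We claim that $|\calC|\le K$, and that $|\calC|\le b$ if there is a tiny class. In a line space both bounds follow from $3/\gamma\le b\le K$. In the equal-distance space, \eqref{eq:tv} shows that the values of any nonempty $(t-\eps/2)$-close set have mass at least $1-t+\eps/2$. Apply this to a smallest $(t-\eps)$-repair, and to a tiny class.

Discard from $\calC$ each cell with $n_c<48/\eps$, and each cell that has at least a third of its rows in weak classes. The discarded cells contain at most $48K/\eps+6K/\eps\le\eps n/2$ rows. So we can choose numbers $q_c\in[0,p_c]$ for the remaining cells with $\sum_cq_c=1-t'$.

Let $M=\lceil10K/\gamma\rceil$. By (b) we have $M/n\le\eps/48$. We will build a set $S\supseteq S_0$ with $|S|\le M$ that has at least $q_cM$ rows in each remaining cell $c$. By \eqref{eq:cells}, such a set has $D(S)\le\rho+t'=t$. Say that a remaining cell is of \emph{type 1} if at least a third of its rows are in donors, and of \emph{type 2} otherwise. A cell of type 2 has at least a third of its rows in tiny classes.

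\emph{Supplying the cells of type 1.} Take an $\eps/8$ fraction of every row of every donor. A donor $A$ then gives $\eps|A|/8\le\lfloor\eps|A|/4\rfloor$ in total. A cell $c$ of type 1 receives at least
\[
\frac{\eps n_c}{24}\ge\frac{n_cM}{n}+1\ge\lceil q_cM\rceil .
\]
By the integrality of flows, we can select exactly $\lceil q_cM\rceil$ whole rows in each such cell, with at most $\lfloor\eps|A|/4\rfloor$ from each donor $A$. This adds at most $(1-t')M+K$ rows.

\emph{Supplying the cells of type 2.} If there is such a cell, then there is a tiny class, so there are at most $b$ such cells. Consider the linear program with a variable $z_A\in[0,1]$ for each tiny class $A$:
\[
\text{minimize }\sum_Az_A|A|\quad\text{subject to}\quad\sum_Az_A\,|A\cap c|\ge q_cM\ \text{ for each cell $c$ of type 2}.
\]
Here $|A\cap c|$ is the number of rows of $A$ in cell $c$. Setting every $z_A=3M/n$ is feasible and has value at most $6uM$. An optimal vertex has at most $b$ fractional coordinates. Add every class with $z_A>0$ at this vertex. This adds at most $6uM+b^2\le6uM+K$ rows.

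Altogether
\[
|S|\le3K+(1-t')M+6uM\le M+3K-0.44\,\gamma M\le M ,
\]
so $S$ is a $t$-repair of size $O(K/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $\gamma$ be a sufficiently small constant multiple of $\delta$. For $0\le j\le\log n$, put $K_j=2^{j+1}$. Let $\eps'_j$ be the least power of 2 for which condition (b) holds with $K=K_j$ and $\eps=\eps'_j$. Then
\[
\eps'_j=\Theta\bigl(\min\{K_j,\,n/K_j\}^{-1/2}\bigr).
\]
Call $j$ \emph{central} if $\eps'_j\le\gamma^2$, and put $\eps_j=\min\{\eps'_j,\gamma^2\}$.

The algorithm runs the procedure of Lemma~\ref{lem:slack}. It also runs that of Lemma~\ref{lem:const} with $(\gamma,\eps_j,K_j)$ for each central $j$, ignoring runs that fail. It keeps the smallest result that is a $t$-repair, and converts it to a partition by Lemma~\ref{lem:repair}.

We exclude three sets of thresholds.
\begin{itemize}
\item The interval $[0,\gamma)$.
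\item The intervals given by Lemma~\ref{lem:stable}. The central $\eps_j$ are bounded by two geometric series and sum to $O(\gamma^2)$. Only $O(\log(1/\gamma))$ indices are not central. So the total length is $O(\gamma^2\log(1/\gamma))=O(\gamma)$.
\item The thresholds at which (c) fails. For uniform $t\in[0,1]$, the expected number of rows counted in (c) is at most $\eta n$. By Markov's inequality these thresholds have measure at most $\eta/u=\gamma$. The count changes at no more than $2n$ points, so they form $O(n)$ intervals.
\end{itemize}
The total length is $O(\gamma)$, which is at most $\delta$ by the choice of $\gamma$.

Let $t$ be any other threshold. If $R(t)=0$, the cost is zero. Otherwise let $j=\lfloor\log R(t)\rfloor$, so that $R(t-\eps_j)\le K_j\le2R(t)$. If $j$ is central, Lemma~\ref{lem:const} gives a $t$-repair of size $O(R(t)/\gamma^2)$. If not, then $\eps_j=\gamma^2$, and Lemma~\ref{lem:slack} gives one of size at most $8R(t)/\gamma^2$. Lemma~\ref{lem:repair} completes the proof.
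\end{proof}

\section{Conclusions}\label{sec:con}
In the equal-distance space, $t$-closeness can be approximated within $O(m)$ outside an arbitrarily small constant fraction of the thresholds. Under ETH this is best possible up to a power of $\log m$, by Corollary~\ref{cor:hard}. The dependence on $n$ suggested in \cite{ly} does occur, in polynomial form, but in this space and in line spaces it is confined to exceptional thresholds.

Several questions remain. Our algorithms do not cover arbitrary SA metrics, and we do not know whether the factor $\log n$ is needed for hierarchical distances. Theorem~\ref{thm:hard} uses many well-separated sensitive values and a growing number of columns. It therefore does not show that the factor $m$ is necessary for numerical attributes, for a bounded number of sensitive values, or for fixed $m$.

\end{document}
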